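# Learning Terminating Term Rewriting Systems with Polynomially Many Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Sakamoto and Arikawa showed that terminating term rewriting systems are exactly learnable from entailment equivalence queries and request for hint queries. Their query bound grows linearly with the length of derivations, which can be exponential even when all terms are small. We remove this dependence. A randomized algorithm that never errs identifies every terminating system of $m$ rules, each with at most $k$ variables, using $m(k+1)+1$ equivalence queries and an expected $O(m(k+1)(m+n^2\log^2 n))$ request for hint queries, where $n$ bounds the sizes of counterexamples and hints. For every decidable class of terminating systems, we also give a deterministic algorithm with polynomially many queries. Finally, we show that the number of counterexamples is optimal, and that learning the whole class has exponential cost if either the randomness or the hints are taken away.

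## 1 Introduction

This paper concerns the number of queries needed to identify a *term rewriting system* in the model of *learning from entailment*. The learner is shown ordered equations $s\Rightarrow t$, each asserting that $s$ rewrites to $t$ in some number of steps, and has to recover rules that account for them. The difficulty is that a short equation may stand for a very long computation. Consider the system

$$
\left\{\begin{array}{ll}
0(e)\Rightarrow 1(e), & 0(c(x))\Rightarrow 1(0(x)),\\
1(e)\Rightarrow c(e), & 1(c(x))\Rightarrow c(0(x))
\end{array}\right\}.
$$

It is a binary counter with carry $c$. It is terminating and never changes the size of a term, yet it rewrites $0^r(e)$ to $1^r(e)$ through all $2^r$ numerals.

Learning from entailment [7] is a form of exact learning with queries [2]. Angluin [1] introduced *request for hint queries*, in which the teacher names an intermediate point of a proof. Queries about the structure of proofs were later used for first-order Horn programs [12, 16] and elementary formal systems [17].

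The closest earlier result is Theorem 1 of Arimura, Sakamoto and Arikawa [4]. It states that every terminating system of $m$ rules can be identified with $O(mn)$ equivalence queries and $O(mn\max(n,l))$ request for hint queries. Here $n$ is the size of the examples and $l$ is the length of their longest derivation. For a comparison, note that $n$ has to cover the hints, from which hypotheses are built. The main loop of [4] also spends one query per hypothesis rule in each round, which adds a term $O(m^2n)$ to the stated bound.

Because of $l$, this bound is not polynomial. Krishna Rao [11] pointed out that exponentially long derivations already arise from linear rules with one variable. We know of no earlier polynomial query bound for all terminating systems.

In Section 3, we give such a bound (Theorem 1). If each rule has at most $k$ variables, our algorithm makes at most $m(k+1)+1$ equivalence queries, and its expected number of request for hint queries is

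$$
O\bigl(m(k+1)\,(m+n\log n\cdot\min\{\log l,\ n\log n\})\bigr).
$$

The teacher may choose hints adversarially. The algorithm is always correct, and on every run it stays within the bounds for the algorithm of [4]. The improvement is in query complexity: our time bound that is independent of $l$ uses an oracle for PSPACE.

In Section 4, we treat decidable classes of terminating systems, such as the systems oriented by a lexicographic path order. For these, a deterministic algorithm needs only $O((k+1)(N+m^2+m\log n))$ queries, where $N$ is the size of the target (Theorem 2).

In Section 5, we prove three lower bounds. Every learner of polynomial cost needs $m(k+1)$ counterexamples (Theorem 3). Every deterministic algorithm for the whole class has exponential cost (Theorem 4), and so does every randomized algorithm without hints (Theorem 5). Section 6 lists open problems.

Several of our tools have precedents. The outer loop is that of [4], with an added generalization step resembling the minimization of Arias and Khardon [3]. Our pivots follow the halving idea of Shapiro's divide-and-query [18] and of interactive graph search [19]. Section 4 builds on the halving method [2, 14], and Section 5 uses a restarting device that goes back to Davis [5]. Gaps between computable and arbitrary learners are known in online learning [6, 9]. Li [13] separates deterministic from randomized oracle complexity for thresholds on an unknown order.

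## 2 Preliminaries

We mostly follow the notation of [4]. Logarithms are to base 2.

### 2.1 First-order terms

We fix a finite signature $\Sigma$, on which hidden constants may depend. The *size* $|t|$ of a term is its number of symbol occurrences, and $var(t)$ is its set of variables. We write $t/\pi$ for the subterm at position $\pi$, and $t[u]_\pi$ for the result of replacing that subterm by $u$.

An *ordered equation* $s\Rightarrow t$ is a pair of terms. Its size is $|s|+|t|$, and its subterms and positions are those of its two sides. We say that $C$ *subsumes* $D$, written $C\succeq D$, if $D=C\theta$ for a substitution $\theta$. For a set $H$, we write $H\succeq D$ if a member of $H$ subsumes $D$.

**Lemma 1 (Plotkin [15]).** *From ordered equations $C,D$ one can compute in polynomial time an ordered equation $lg(C,D)$ such that, for every $B$, we have $B\succeq lg(C,D)$ iff $B\succeq C$ and $B\succeq D$.*

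### 2.2 Rewriting systems

A *rule* is an ordered equation $s\Rightarrow t$ with $var(t)\subseteq var(s)$. A *rewriting system* $H$ is a finite set of rules, and its size is the sum of their sizes. We write $u\to_H v$, and speak of an *$H$-step*, if $v=u[w]_\pi$ for some $\pi$ and $w$ with $H\succeq(u/\pi\Rightarrow w)$. A *derivation* is a sequence of steps. The relation $\mathbf M(H)$ is the reflexive and transitive closure of $\to_H$, and its members are *entailed* by $H$. Two systems are *equivalent* if they entail the same equations.

A system is *terminating* if it has no infinite derivation. By König's lemma, each term then starts only finitely many derivations. In particular, membership in $\mathbf M(H)$ is decidable for terminating $H$.

The target $H_*$ is always terminating. It has $m$ rules, at most $k$ variables in each rule, and size $N$. The arrows $\to$, $\to^+$ and $\to^*$ without a subscript refer to $H_*$.

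### 2.3 The learning model

**Definition 1.** An *equivalence query* $EQ(H)$ proposes a terminating system $H$. The teacher either confirms that $H$ is equivalent to $H_*$, or returns a *counterexample* entailed by exactly one of them. The counterexample is *positive* if $H_*$ entails it.

**Definition 2 ([1, 4]).** A *request for hint query* $RQ(s\Rightarrow t)$ is answered "subsumed" if $H_*\succeq(s\Rightarrow t)$, and "not entailed" if $s\not\to^*t$. Otherwise the answer is "entailed", together with a *hint* $w$ such that $s\to^+w\to^+t$, if such a term exists.

A *membership query* $MQ(C)$ asks whether $H_*$ entails $C$. A *subsumption query* $SQ(C)$ asks whether $H_*\succeq C$. Each is a request for hint query whose hint is ignored, and we count it as one. The teacher may choose among the correct answers in any way, knowing all past coin tosses of the learner.

A term $w$ *lies on* $s\Rightarrow t$ if $s\to^*w\to^*t$.

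**Definition 3.** Let $n\ge2$ and $2\le l\le\infty$. A run is *$(n,l)$-bounded* for as long as the following conditions hold.

- The sides of all counterexamples have size at most $n$.
- All hints that lie on a counterexample have size at most $n$.
- All derivations of counterexamples by $H_*$ have length at most $l$.

Other hints are excluded so that a learner cannot enlarge $n$ by padding a query with a large context. A bound in terms of $n$ and $l$ is asserted for all $n,l$, and refers to the work done while the run is $(n,l)$-bounded. This is the usual requirement that bounds hold at every stage of learning.

The *cost* of a run is the total size of its queries, where each query counts at least 1. Polynomial cost corresponds to the usual notion of polynomial-query learning [8, 10].

## 3 Learning with polynomially many request for hint queries

### 3.1 Basic strategy

Our hypothesis $H$ always consists of instances of target rules. Hence $H$ is terminating, $\mathbf M(H)\subseteq\mathbf M(H_*)$, and every counterexample is positive. The main task is to locate, in a derivation of the counterexample, one step that $H$ cannot make.

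**Definition 4.** An entailed equation $u\Rightarrow v$ with $u\ne v$ is a *missing step* if it is not an $H$-step and $RQ(u\Rightarrow v)$ returns no hint.

A hint $w$ cuts $s\Rightarrow t$ into two parts, and there are two situations.

- If $H$ explains neither part, both contain a step unknown to $H$, and we choose one by a coin toss. With probability at least $1/2$ this halves the remaining length.
- If $H$ explains one part, we have to continue with the other, which may be almost as long as before. We then use $H$ to jump far ahead, and test the jump with a membership query.

We show that the second situation can occur only $O(n\log n)$ times in succession.

### 3.2 The learning algorithm

The algorithm is shown in Fig. 1. The procedure $Step$ finds a missing step, $Strip$ removes its context, and $Lift$ generalizes the resulting rule instance.

```
Algorithm HintLearn;
  H := the empty list;
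  while EQ(H) returns a counterexample E do
    D := Strip(Step(E, H));
    if SQ(lg(C, D)) = "yes" for some C in H then
      replace one such C by Lift(lg(C, D));
    else
      append Lift(D) to H;
  return H;
```

**Fig. 1.** The learning algorithm.

### 3.3 Inverting rewriting steps

**Procedure Step.** Fix $H$ and a positive counterexample $s_0\Rightarrow t_0$. For $b\ge\max\{|s_0|,|t_0|\}$, let $U_b$ be the set of terms of size at most $b$ whose variables belong to $var(s_0)$. It contains every term of size at most $b$ that lies on the counterexample, and

$$
|U_b|\le(|\Sigma|+b+1)^b. \tag{1}
$$

Write $u\leadsto v$ if some derivation by $H$, possibly empty, leads from $u$ to $v$ inside $U_b$. This is a partial order on $U_b$, and $u\leadsto v$ implies $u\to^*v$. Put $Desc(u)=\{v\mid u\leadsto v\}$ and $Anc(u)=\{v\mid v\leadsto u\}$.

**Definition 5.** A *forward pivot* of $A\subseteq U_b$ is an element $u\in A$ that minimizes $|A\cap Desc(u)|$ subject to $|A\cap Desc(u)|>|A|/2$. A *backward pivot* is defined in the same way with $Anc$.

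A forward pivot exists whenever $w\in A\subseteq Desc(w)$ for some $w$. If $u$ is a forward pivot, then

$$
|A\cap Desc(v)|\le|A|/2\quad\text{for all }v\in A\cap Desc(u),\ v\ne u, \tag{2}
$$

because $A\cap Desc(v)$ is a proper subset of $A\cap Desc(u)$. The symmetric statements hold for backward pivots.

The procedure of Fig. 2 keeps a list $\Gamma$ of terms leading from $s_0$ to $t_0$. A *link* is a pair of consecutive terms in the list.

```
Procedure Step((s0 ⇒ t0), H);
       Γ := (s0, t0);
Phase: b := the least power of two bounding all term sizes in Γ;
       (s, t) := a link of Γ for which s ⇝ t fails;
Epoch: A := Desc(s);  B := Anc(t);
Round: if RQ(s ⇒ t) returns no hint then return s ⇒ t;
       w := the hint;  insert w into Γ between s and t;
       if |w| > b then goto Phase;
       if s ⇝ w then                               /* forward round */
         s := w;  A := A ∩ Desc(w);  u := a forward pivot of A;
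         if MQ(u ⇒ t) = "no" then A := A − Desc(u);
         else if u ≠ s then { insert u between s and t;  s := u };
         goto Round;
       else if w ⇝ t then                          /* backward round */
         t := w;  B := B ∩ Anc(w);  u := a backward pivot of B;
         if MQ(s ⇒ u) = "no" then B := B − Anc(u);
         else if u ≠ t then { insert u between s and t;  t := u };
         goto Round;
       else
         toss a fair coin to perform either s := w or t := w;
         goto Epoch;
```

**Fig. 2.** Finding a missing step. A phase, epoch or round begins whenever control passes the corresponding label.

**Lemma 2.** *The procedure $Step$ is well defined. It always returns a missing step, and it makes at most $2l$ queries.*

*Proof.* We claim that the following conditions hold at the start of each round.

1. Every link $(u,v)$ of $\Gamma$ satisfies $u\to^+v$.
2. The pair $(s,t)$ is a link, $s,t\in U_b$, and $s\not\leadsto t$.
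3. $A\supseteq\{v\mid s\leadsto v\to^*t\}$ and $B\supseteq\{v\mid s\to^*v\leadsto t\}$.

The link required at the start of a phase exists, since otherwise $H$ would entail $s_0\Rightarrow t_0$. Condition 3 is immediate at the start of an epoch. Inserting a hint preserves Condition 1. A coin is tossed only when $s\not\leadsto w$ and $w\not\leadsto t$, so both outcomes preserve Condition 2.

Consider a forward round. Condition 3 gives $w\in A$, so the pivot $u$ exists. The new left end $s'$ is $w$ or $u$, and in either case $s\leadsto w\leadsto s'\to^*t$. Since $s\not\leadsto t$, we have $s'\not\leadsto t$, and in particular $s'\ne t$. Thus Conditions 1 and 2 are preserved.

The two sets on the right of Condition 3 can only shrink when $s$ is replaced by $s'$. An element removed from $A$ is either outside $Desc(w)$, or is a descendant of a pivot that does not reach $t$. Neither kind satisfies $s'\leadsto v\to^*t$. So Condition 3 is preserved. Backward rounds are symmetric, and the claim follows.

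Every round but the last lengthens $\Gamma$. By Condition 1, the number of links is at most the length of a longest derivation of $s_0\Rightarrow t_0$, which is finite and at most $l$. Each round makes at most two queries. The returned equation is a missing step by Conditions 1 and 2. □

Every hint read by $Step$ lies on the counterexample. Hence $b<2n$ throughout. Put

$$
L=\min\{\log l,\ n\log n\}.
$$

**Lemma 3.** *Against every teacher, the expected number of queries in a call of $Step$ is $O(nL\log n)$.*

*Proof.* We first bound the length of an epoch. Let $A_j$ be the set from which the $j$-th forward pivot $u$ of the epoch is chosen, and suppose that another forward round follows in the same epoch.

If the membership query on $u$ fails, then $A_{j+1}\subseteq A_j\setminus Desc(u)$. If it succeeds, then $s=u$ until the next forward round. The hint $w$ of that round satisfies $u\leadsto w$ and $w\ne u$, and it belongs to $A_j$ by Condition 3. So (2) applies to $A_{j+1}=A_j\cap Desc(w)$. In both cases $|A_{j+1}|\le|A_j|/2$.

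The sets $A_j$ are nonempty, so an epoch has at most $1+\log|U_b|$ forward rounds. The same holds for backward rounds, and any other round ends the epoch. By (1), an epoch makes $O(b\log n)$ queries.

Next we bound the number of epochs in a phase. Let $\mu(s,t)$ be the largest $j$ for which there is a chain $s=w_0\to^+\cdots\to^+w_j=t$ with all $w_i\in U_b$. For the current link,

$$
1\le\mu(s,t)\le\min\{l,|U_b|\},
$$

and this value never increases during the phase. When a coin is tossed, the hint $w\in U_b$ has already been fixed, and

$$
\mu(s,w)+\mu(w,t)\le\mu(s,t).
$$

Call the toss *good* if it reduces $\mu$ to at most half its value. Whatever the history, a toss is good with probability at least $1/2$. A phase contains at most $\log\min\{l,|U_b|\}=O(L)$ good tosses, so its expected number of tosses is at most twice that number.

The phase with bound $b$ therefore makes $O(bL\log n)$ queries in expectation. Different phases have different values of $b$, and these are powers of two below $2n$. Summing over them proves the lemma. □

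**Procedure Strip.** The context of a missing step can be removed by binary search.

**Lemma 4.** *Given a missing step $u\Rightarrow v$ of size $O(n)$, one can find in polynomial time, with $O(\log n)$ queries, an equation $D=(u/\pi\Rightarrow v/\pi)$ such that $H_*\succeq D$ and $H\not\succeq D$.*

*Proof.* If $u\Rightarrow v$ is subsumed by $H_*$, return it. Otherwise no term $w$ satisfies $u\to^+w\to^+v$.

Call a common position $\pi$ of $u$ and $v$ *enclosing* if $v=u[v/\pi]_\pi$. Since $u\ne v$, the enclosing positions form a path from the root. If $u/\pi\Rightarrow v/\pi$ is entailed, then so is the corresponding equation at every prefix of $\pi$. Binary search thus finds the deepest enclosing position $\pi$ whose equation $D$ is entailed.

An intermediate term for $D$ would give one for $u\Rightarrow v$, so $D$ is a single step. A redex below its root would give a deeper enclosing position with an entailed equation. Hence $H_*\succeq D$. In both cases, $H\succeq D$ would make $u\Rightarrow v$ an $H$-step. □

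**Procedure Lift.** For a non-variable subterm $t$ of $C$, let $C^t$ be obtained by replacing all occurrences of $t$ with one fresh variable.

**Definition 6.** An equation $C$ is *rigid* if $H_*\succeq C$, and $H_*\not\succeq C^t$ for every non-variable subterm $t$ of $C$.

**Lemma 5.** *Let $C$ be rigid, and let $C=B\theta$ with $H_*\succeq B$. Then $C$ has at most $|B|$ distinct subterms. Moreover $|var(C)|\le|var(B)|$, with equality only if $C$ is a renaming of $B$.*

*Proof.* Every non-variable subterm $t$ of $C$ occurs in $C$ at a non-variable position of $B$. Otherwise all its occurrences would lie inside the substituted terms $x\theta$, and $C^t$ would be an instance of $B$, contrary to rigidity.

A variable $y$ of $C$ is either a side of $C$ or an argument of such a subterm $t$. So $y$ also occurs at a position of $B$, and $B$ has a variable there.

Thus every subterm of $C$ occurs at a position of $B$, and $var(C)\subseteq\{x\theta\mid x\in var(B)\}$. If the numbers of variables are equal, then $\theta$ maps $var(B)$ bijectively onto $var(C)$. □

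Let $t_1,\dots,t_p$ be the distinct non-variable subterms of $C$ in order of non-increasing size, and let $y_1,\dots,y_p$ be fresh variables. For $J\subseteq\{1,\dots,p\}$, obtain $C_J$ by replacing each outermost occurrence of a member $t_j$ of $\{t_j\mid j\in J\}$ by $y_j$.

```
Procedure Lift(C);
  J := ∅;
  for j := 1 to p do
    if C_{J∪{j}} ≠ C_J then
      if SQ(C_{J∪{j}}) = "yes" then J := J ∪ {j};
  return C_J;
```

**Fig. 3.** Generalizing an instance of a target rule.

**Lemma 6.** *If $H_*\succeq C$, then $Lift(C)$ returns in polynomial time a rigid equation $C'\succeq C$. It makes at most $\min\{|C|,|\rho|\}$ queries, where $\rho$ is any rule of $H_*$ that subsumes $C'$.*

*Proof.* If $I\subseteq J$, then $C_J\succeq C_I$. Let $J$ be the final set, so that $H_*\succeq C_J\succeq C$. Substituting $t_j$ back for $y_j$ recovers $C$ from $C_J$. Hence two positions of $C_J$ carry equal subterms in $C_J$ iff they do so in $C$.

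Consider a non-variable subterm $t$ of $C_J$. It arises from some $t_j$ with $j\notin J$, and $(C_J)^t$ is a renaming of $C_{J\cup\{j\}}$. Let $I\subseteq J$ be the set at the start of iteration $j$. The term $t_j$ still had an unreplaced occurrence then, so $C_{I\cup\{j\}}$ was queried and rejected. Its generalization $C_{J\cup\{j\}}$ is not subsumed by $H_*$ either. Thus $C_J$ is rigid.

If iteration $j$ makes a query, then $t_j$ has an occurrence outside all occurrences replaced so far. No later term is large enough to contain it properly, so its position survives in $C_J$. Different queries therefore correspond to different subterms of $C_J$. There are at most $|C|$ of these, and at most $|\rho|$ by Lemma 5. □

### 3.4 Correctness and complexity

**Lemma 7.** *Run $HintLearn$ with any procedure $Step$ that returns a missing step for each positive counterexample. Then the following hold.*

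*(i) Every hypothesis consists of at most $m$ instances of target rules.*

*(ii) At most $m(k+1)$ counterexamples are received.*

*(iii) At most $m^2(k+1)$ queries are made in the tests on $lg(C,D)$, and at most $(k+1)N$ in $Lift$.*

*Proof.* Put $R(C)=\{\rho\in H_*\mid\rho\succeq C\}$. We show by induction that the entries of $H$ are rigid and have pairwise disjoint sets $R(C)$. Rigidity follows from Lemmas 4 and 6. Replacing an entry by a generalization can only shrink its set. An entry is appended only if all tests fail, and then $R(D)$ is disjoint from every $R(C)$ by Lemma 1. As these sets are nonempty, (i) follows.

Suppose that $C$ is replaced by $C'$. Then $C'\succeq C$ and $C'\succeq D$, while $C\not\succeq D$. So $C'$ is not a renaming of $C$. Applying Lemma 5 twice gives $|var(C)|<|var(C')|\le k$. Each place in the list is therefore written at most $k+1$ times, which proves (ii).

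Each counterexample causes at most $m$ tests. For each place in the list, choose a target rule $\rho$ that subsumes its current entry. It subsumes all earlier entries in that place, so the corresponding calls of $Lift$ make at most $(k+1)|\rho|$ queries. The chosen rules are distinct, and (iii) follows. □

**Theorem 1.** *On every run, $HintLearn$ exactly identifies the terminating target $H_*$. It makes at most $m(k+1)+1$ equivalence queries, each of size $O(mn)$, and its request for hint queries have size $O(n)$. Moreover:*

*(a) The expected number of request for hint queries is $O(m(k+1)(m+nL\log n))$. In particular, it is*

$$
O\bigl(m(k+1)(m+n^2\log^2n)\bigr)
$$

*whatever the lengths of the derivations.*

*(b) On every run, their number is $O(m(k+1)(m+n+l))$.*

*(c) With an oracle for PSPACE, the expected running time is polynomial in $m$ and $n$.*

*(d) A deterministic variant meets the bound on equivalence queries and bound (b), and runs in time polynomial in $m$, $n$ and $l$ without such an oracle.*

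*In these bounds, $k$ may be replaced by $\min\{k,2n\}$.*

*Proof.* Lemmas 2 and 7 show that the algorithm halts after at most $m(k+1)+1$ equivalence queries, the last of which confirms the output. The terms queried by $Step$ have size less than $2n$, and neither stripping nor generalizing enlarges a term. This gives the bounds on query size. It also shows that the entries of $H$ have fewer than $2n$ variables, which justifies the last assertion.

Outside $Step$, a counterexample costs $O(m+n)$ queries by Lemmas 4 and 6. So (a) follows from Lemma 3, applied to each call conditionally on the preceding history, and (b) follows from Lemma 2.

For (c), the relation $\leadsto$ is reachability in a graph whose vertices have polynomial size and whose edges can be tested in polynomial time. It is therefore decidable in polynomial space. We represent $A$ and $B$ by the lists of the $O(n\log n)$ operations that produced them. Membership in these sets, the cardinalities in Definition 5, and the lexicographically first pivot can then be computed in polynomial space by enumerating $U_b$. With the oracle, the total time is at most a polynomial in $m$ and $n$ times the number of queries.

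For (d), replace $Step$ by the following procedure. Start with $\Gamma=(s_0,t_0)$. Repeatedly choose a link that is not an $H$-step, ask for a hint, and insert it. Return the link when no hint is given. A suitable link always exists because $H$ does not entail the counterexample, and it can be found by matching. At most $l$ queries are made. □

## 4 Deterministic learning for subclasses of rewriting systems

Let $\mathcal H$ be a decidable set of terminating systems, closed under renaming the variables of rules, and suppose that $H_*\in\mathcal H$. We replace $Step$ by a deterministic procedure $VoteStep$, whose queries are amortized over the whole run. Hypotheses still consist of instances of target rules.

Name the variables of each rule $x_1,x_2,\dots$, and encode systems in binary so that $H_*$ has a code of length $\beta_*=O(N\log(k+2))$. The procedure retains two powers of two, $\beta$ and $b$, from call to call. Both are initially 1. It also records the entailments and non-entailments learned from counterexamples, from its queries, and from the hints it reads.

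Let $V$ be the set of systems in $\mathcal H$ that have codes of length at most $\beta$ and agree with the record. Whenever $V$ is empty, $\beta$ is doubled. Let $P(u,v)$ be the fraction of $V$ that entails $u\Rightarrow v$. Both $V$ and $P$ are computable.

**Lemma 8.** *Suppose that no $u,v\in U_b$ satisfy $1/3\le P(u,v)\le2/3$. Define $u\gg v$ to mean that $u\ne v$ and $P(u,v)>2/3$. Then $\gg$ is a strict partial order on $U_b$.*

*Proof.* If $u\gg v\gg w$, then more than a third of $V$ entails both $u\Rightarrow v$ and $v\Rightarrow w$. These systems are terminating, so $u\ne w$. Also $P(u,w)>1/3$, and hence $P(u,w)>2/3$. □

Given a positive counterexample $s_0\Rightarrow t_0$, the procedure doubles $b$ until both sides belong to $U_b$. It then repeats the following round.

1. If some $u,v\in U_b$ satisfy $1/3\le P(u,v)\le2/3$, ask $MQ(u\Rightarrow v)$ and end the round.
2. Otherwise take a longest chain $s_0\gg\cdots\gg t_0$ in $U_b$, and a link $(u,v)$ of it that is not an $H$-step. Ask membership queries on $s_0\Rightarrow u$, $u\Rightarrow v$ and $v\Rightarrow t_0$. If one fails, end the round.
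3. Ask $RQ(u\Rightarrow v)$. If there is no hint, return $u\Rightarrow v$. For a hint $w$, record that $u\Rightarrow w$ and $w\Rightarrow v$ are entailed, and double $b$ until $|w|\le b$.

The chain in Step 2 exists because $P(s_0,t_0)=1$. The link exists because $H$ does not entail the counterexample.

**Theorem 2.** *For every such class $\mathcal H$, a deterministic algorithm exactly identifies each $H_*\in\mathcal H$ with at most $m(k+1)+1$ equivalence queries of size $O(mn)$, and*

$$
O\bigl((k+1)(N+m^2+m\log n)\bigr)
$$

*request for hint queries of size $O(n)$.*

*Proof.* An equation returned by $VoteStep$ is a missing step. Every hint it reads lies on the counterexample, so $b<2n$.

We claim that a round which neither returns nor enlarges $b$ eliminates at least a third of $V$. This is clear in Step 1. In Step 2, each queried equation has $P>2/3$, so a negative answer eliminates more than two thirds. In Step 3, the hint $w$ belongs to $U_b$ and differs from $u$ and $v$. Since the chain is longest, $u\gg w\gg v$ is impossible. Hence one of the two recorded equations had $P<1/3$, and the claim follows.

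For each value of $\beta$ there are $O(\beta)$ such rounds. The target always agrees with the record, so $\beta\le2\beta_*$. At most $O(\log n)$ rounds enlarge $b$. Only finitely many terms lie on a counterexample, so every call returns.

All calls together thus make $O(\beta_*+\log n+m(k+1))$ queries, where $\beta_*=O((k+1)N)$. Lemmas 4 and 7 account for the remaining queries. □

## 5 Lower bounds

We now use the signature $\Sigma_0$ consisting of a constant $e$, unary symbols $0,1,c$, a binary symbol $p$, and a symbol $h$ of arity seven. A binary word $a_1\cdots a_r$ is identified with the term $a_1(\cdots a_r(e)\cdots)$.

A *learner* is an algorithm, possibly tossing fair coins, with the following property. For every terminating target over $\Sigma_0$ and every teacher, with probability one it proposes only terminating hypotheses and halts with a terminating system equivalent to the target. Its running time is not restricted.

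### 5.1 The number of equivalence queries

**Theorem 3.** *Let $m,r,Q\ge1$ and $k\ge0$, and put $K=m(k+1)$. For every learner there are a terminating target, with $m$ rules of $k$ variables each, and a teacher with the following property. With probability at least $1-(QK+1)/(2^r-1)$, the learner receives $K$ counterexamples or exceeds cost $Q$ while the run is $(n,2)$-bounded. Here $n$ and the sizes of the rules are $O((k+1)r+\log m)$.*

*Proof.* Write $\langle u_1,\dots,u_j\rangle$ for the list $p(u_1,p(\cdots p(u_j,e)\cdots))$, and put $d=1(e)$. For a nonempty set $a\subseteq\{1,\dots,r\}$, let $[a;u]$ be the list of length $r$ that has $u$ at the indices in $a$ and $e$ elsewhere. The *support* of a list of length $r$ is the set of indices of its entries other than $e$.

Choose $K$ nonempty *secrets* $a_{ij}\subseteq\{1,\dots,r\}$ uniformly and independently, for $1\le i\le m$ and $0\le j\le k$. With $\bar\imath$ the binary word for $i$, the target has the rules

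$$
\rho_i:\quad c(\langle\bar\imath,[a_{i0};d],[a_{i1};x_1],\dots,[a_{ik};x_k]\rangle)\Rightarrow d.
$$

Every step decreases size, so the target terminates. Obtain $E_{ij}(a)$ from $\rho_i$ by substituting $e$ for all variables, and then putting $[a;d]$ in place of the list indexed by $j$. This equation is entailed iff $a=a_{ij}$, and then only by a single step.

The teacher reveals the secrets in lexicographic order. Let $a_{ij}$ be the first unrevealed one. Let $G$ consist of the rules whose secret with index 0 has been revealed, with $e$ substituted for each variable whose secret has not.

- To $RQ(u\Rightarrow v)$, the teacher answers as if $G$ were the target, giving the lexicographically first hint. All supports of lists in $u$ count as *guesses*.
- To $EQ(H)$, if $H$ entails some $E_{ij}(a)$, the teacher returns the first such equation, and $a$ counts as a guess. Otherwise it returns $E_{ij}(a_{ij})$, and this secret becomes revealed.

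These answers are correct as long as no guess equals an unrevealed secret. This is clear for equivalence queries. For the other queries, observe that replacing a subterm with root $c$ by $d$ creates no new support. So no term reachable from $u$ contains a list whose support is an unrevealed secret. Every rule instance applicable to such a term is therefore an instance of a rule of $G$. Conversely, the rules of $G$ are instances of target rules.

Play this strategy until all secrets are revealed, the cost exceeds $Q$, or the learner halts. The unrevealed secrets are always independent of the learner's view. There are at most $Q$ guesses, so one of them hits an unrevealed secret with probability at most $QK/(2^r-1)$. If the learner halts with $a_{ij}$ unrevealed, its output is correct only if it entails $E_{ij}(a)$ for $a=a_{ij}$ alone. This has probability at most $1/(2^r-1)$.

The actual teacher follows the strategy until the first hit, and gives arbitrary correct answers from then on. Averaging over the secrets yields the required target. □

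Taking $r$ large shows that a learner of polynomial cost cannot guarantee fewer than $m(k+1)$ counterexamples. This matches Lemma 7 exactly.

### 5.2 Hiding a computation

The remaining bounds use small targets that carry out long computations out of the learner's sight.

**Lemma 9.** *Suppose that an algorithm produces, for each $r\ge1$, the table of a partial map $\varphi_r$ on $\{0,1\}^r$ that has no cycle. Write $x<_ry$ if $y=\varphi_r^j(x)$ for some $j\ge1$. Then there is a constant $\gamma$ such that, for all $r$ and $z\in\{0,1\}^r$, some terminating system $G_z$ over $\Sigma_0$ has at most $\gamma$ rules, size at most $\gamma r$, and the following properties. If neither $u$ nor $v$ has $z$ as a subterm, then:*

*(i) $G_z$ does not subsume $u\Rightarrow v$.*

*(ii) $G_z$ entails $u\Rightarrow v$ iff $v$ arises from $u$ by replacing zero or more occurrences of terms $c(x)$ by terms $c(y)$ with $x<_ry$.*

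*Proof.* Take a deterministic machine with two binary stacks that behaves as follows when started in state $q_0$ with stacks $0^r$ and $x$. It always halts. It reaches a final state $q_1$, which has no transitions, exactly when $|x|=r$ and $\varphi_r(x)$ is defined. In that case it leaves $\varphi_r(x)$ on the second stack. We require that it make a transition with an empty second stack before reaching $q_1$, so that it has seen the end of $x$.

Encode the states by distinct binary words. A transition has the form $(q,\alpha,\beta)\mapsto(q',\alpha',\beta')$, where $\alpha\in\{e,0(x_1),1(x_1)\}$ and $\beta\in\{e,0(x_2),1(x_2)\}$. The terms $\alpha'$ and $\beta'$ consist of symbols $0,1$ placed above the leaves of $\alpha$ and $\beta$, respectively. The system $G_z$ has the rules

$$
\begin{aligned}
c(x)&\Rightarrow h(z,x,e,e,q_0,0^r,x),\\
h(z,x,y,0(f),q,\alpha,\beta)&\Rightarrow h(z,x,y,f,q',\alpha',\beta')\quad\text{for each transition},\\
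h(z,x,y,e,x_0,x_1,x_2)&\Rightarrow h(z,x,0(y),0(y),q_0,0^r,x),\\
h(z,x,y,0(f),q_1,x_1,x_2)&\Rightarrow c(x_2).
\end{aligned}
$$

Here $x,y,f,x_0,x_1,x_2$ are variables. The fourth argument of $h$ is a clock. When it runs out, the third rule restarts the machine with more time. The size bounds are clear. So is (i), since every rule contains $z$.

*Flat terms.* Call a term *active* if its root is $c$ or $h$, and *flat* if it is active and has no active proper subterm. A flat term rewrites only at the root, and only to flat terms.

For every term $x$ without active subterms, the machine started on $(q_0,0^r,x)$ makes finitely many transitions. Indeed, if $x$ is not a word, let $x'$ be the word formed by its leading symbols $0,1$. The run on $x$ follows the run on $x'$, and gets stuck if it reaches the end of these symbols. In particular, it does not reach $q_1$.

The second group of rules consumes the clock, and the $j$-th restart provides at least $j$ units of time. Hence a derivation from a flat term with root $h$ either ends or reaches a term with root $c$. A flat term $c(x)$ leads to another term with root $c$ iff $x$ is a word in the domain of $\varphi_r$, and the next such term is then $c(\varphi_r(x))$. Since $\varphi_r$ has no cycle, flat terms have no infinite derivation.

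*Termination.* For an active term $u$, obtain the flat term $cap(u)$ by replacing each maximal active proper subterm with a fixed variable. Both sides of every rule are flat. So a step below the root leaves the cap unchanged, and a step at the root induces a step between the caps.

Suppose that some term has an infinite derivation, and take a smallest one. Its arguments are terminating, so it must be active. The arguments stay terminating along the derivation, because a root step forms each new argument by placing symbols $0,1$ above $e$ or above a subterm of an old argument. The derivation therefore has infinitely many root steps. Its caps give an infinite derivation of flat terms, a contradiction.

*Property (ii).* The "if" direction follows from the analysis of flat terms. For the converse, use induction on $u$. If a derivation of $u\Rightarrow v$ has no root step, apply the induction hypothesis to the arguments.

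Otherwise $cap(u)$ rewrites to $cap(v)$ in at least one step. Neither cap contains $z$, whereas every side of a rule with root $h$ does. So both caps have root $c$. They are therefore $c(x)$ and $c(y)$ for words $x<_ry$. Being ground, they equal $u$ and $v$. □

### 5.3 Necessity of randomness and of hints

**Theorem 4.** *For every deterministic learner there is a constant $\gamma$ with the following property. For each $r\ge3$ there are a terminating target, with at most $\gamma$ rules and size at most $\gamma r$, and a teacher against which the cost exceeds $2^{r-2}$ while the run is $(r+2,\infty)$-bounded.*

*Proof.* We simulate the learner while maintaining a list $\Lambda$ of distinct words of length $r$, initially empty. Words of length $r$ outside $\Lambda$ are *fresh*.

On $RQ(u\Rightarrow v)$, first append all fresh words that are subterms of $u$ or $v$. Decide entailment by condition (ii) of Lemma 9, with the order of $\Lambda$ in place of $<_r$. Never answer "subsumed". If the equation is entailed and $u\ne v$, choose one of the replaced occurrences $c(x)$, and insert a fresh word $w$ immediately after $x$ in $\Lambda$. The hint is $u$ with that occurrence changed to $c(w)$.

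On $EQ(H)$, take distinct fresh words $x,y$ and decide whether $H$ entails $c(x)\Rightarrow c(y)$. Append them in the order $y,x$ if it does, and in the order $x,y$ if it does not. Return $c(x)\Rightarrow c(y)$.

Stop, without answering, when a query takes the cost above $2^{r-2}$. If the learner halts earlier, treat its output as one more equivalence query and stop. A query of cost $q$ adds at most $2q$ words. Thus $|\Lambda|\le2^{r-1}+2<2^r$, and fresh words never run out.

At any moment, let $\varphi_r$ be the successor map of $\Lambda$, and let $z$ be fresh. Lemma 9, applied with empty maps for all other lengths, gives a terminating system $G_z$. No request for hint query answered so far contains $z$, and neither does any hint or counterexample. Insertions never change the relative order of existing words. Hence all answers so far are correct for $G_z$.

It follows that the learner produces its next query or its output in finite time, and that its hypotheses are terminating. So the simulation can be carried out effectively, and it stops for every $r\ge3$.

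Now let $\varphi_r$ be the successor map of the *final* list for $r\ge3$, and let it be empty for $r<3$. One algorithm computes all these maps, so Lemma 9 applies with a constant $\gamma$ independent of $r$. Take $z$ outside the final list. As before, all answers are correct for $G_z$. The learner cannot have halted, since its output would then have a counterexample. So its cost exceeded $2^{r-2}$.

Finally, the sides of all counterexamples have size $r+2$. By (ii), so does every hint that lies on one of them. □

On the same targets, $HintLearn$ has expected cost polynomial in $r$ while the run is $(r+2,\infty)$-bounded. The gap is a matter of computability. If $\mathcal H$ is the undecidable class of all terminating systems, Section 4 still defines a deterministic strategy of polynomial cost, and Theorem 4 shows that no such strategy is computable.

**Theorem 5.** *For every learner, possibly randomized, that uses only equivalence, membership and subsumption queries, there is a constant $\gamma$ with the following property. For each $r\ge5$ there are a terminating target, with at most $\gamma$ rules and size at most $\gamma r$, and a teacher against which, with probability at least $1/2$, the cost exceeds $2^r/(8r)$ while the run is $(r+2,\infty)$-bounded.*

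*Proof.* Put $Q=\lfloor2^r/(8r)\rfloor$. A set $S\subseteq\{0,1\}^{r-1}$ defines the partial map that sends $0x$ to $1x$ for $x\in S$.

In the *game for $S$*, membership queries are answered by condition (ii) of Lemma 9 for this map, and subsumption queries are answered "no". An equivalence query receives the first equation $c(0x)\Rightarrow c(1x)$, with $|x|=r-1$, on which the hypothesis disagrees with $S$. The learner *wins* if a hypothesis or its output has no such disagreement. The game ends when the learner wins, halts, or poses a query that takes its cost above $Q$.

At most $Q<2^r$ words of length $r$ occur as subterms of the answered membership and subsumption queries. For any other word $z$, all answers are correct for the system $G_z$ that Lemma 9 gives for this map. Hence, with probability one, the game ends with a win or with the cost above $Q$.

Fix the coin tosses. A winning play determines $S$, and is itself determined by a sequence of at most $Q$ answers. Each answer has at most $2^r$ possible values. So the learner wins for at most $2^{r(Q+1)}$ of the $2^{2^{r-1}}$ sets $S$, which is a fraction of at most $1/8$ when $r\ge5$. By averaging, there is a set $S$ for which the cost exceeds $Q$ with probability at least $7/8$.

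Dovetail the games for all $S$ over all finite sequences of coin tosses. Eventually the plays found for some $S$ certify that its probability of exceeding $Q$ is greater than $3/4$. Let $\varphi_r$ be the map of the first such $S$, and let it be empty for $r<5$. These maps are computable from $r$, so Lemma 9 applies with a single constant $\gamma$.

In the game for this $S$, some word $z$ of length $r$ occurs in an answered membership or subsumption query with probability at most $Q/2^r\le1/4$. Take $G_z$ as the target. The teacher follows the game until it ends or $z$ occurs in such a query, and answers correctly from then on. With probability at least $1/2$, the cost exceeds $Q$ while the game is being followed. Until then all counterexamples have sides of size $r+2$. □

## 6 Conclusion

We have shown that all terminating term rewriting systems can be learned from entailment with an expected polynomial number of polynomial-size equivalence and request for hint queries, however long their derivations are. The bound of $m(k+1)$ counterexamples is optimal. Both hints and randomness are necessary for the whole class, while decidable subclasses can be learned deterministically.

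Two questions remain open. We have not determined the exact order of the number of request for hint queries. We also do not know whether the PSPACE oracle in Theorem 1(c) can be removed. It is needed only to decide bounded reachability under the current hypothesis and to find pivots. Any class whose hypotheses admit polynomial time solutions to these two problems is therefore learnable in expected polynomial time.

## References

1. D. Angluin, "Learning with hints," Proc. COLT'88, 1988.
2. D. Angluin, "Queries and concept learning," Machine Learning, vol.2, pp.319–342, 1988.
3. M. Arias and R. Khardon, "Learning closed Horn expressions," Information and Computation, vol.178, 2002.
4. H. Arimura, H. Sakamoto and S. Arikawa, "Learning term rewriting systems from entailment," ILP 2000, Work-in-Progress Reports, 2000.
5. M. D. Davis, "A note on universal Turing machines," Automata Studies, pp.167–175, Princeton University Press, 1956.
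6. V. Delle Rose, A. Kozachinskiy and T. Steifer, "Effective Littlestone dimension," arXiv:2411.15109, 2024.
7. M. Frazier and L. Pitt, "Learning from entailment: an application to propositional Horn sentences," Proc. 10th Int. Conf. Machine Learning, pp.120–127, 1993.
8. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, "How many queries are needed to learn?" J. ACM, vol.43, 1996.
9. N. Hasrati and S. Ben-David, "On computable online learning," arXiv:2302.04357, 2023.
10. B. Konev, C. Lutz, A. Ozaki and F. Wolter, "Exact learning of lightweight description logic ontologies," arXiv:1709.07314, 2017.
11. M. R. K. Krishna Rao, "On 'Learning term rewriting systems from entailment'," ACS/IEEE Int. Conf. Computer Systems and Applications, Book of Abstracts, 2003.
12. M. R. K. Krishna Rao and A. Sattar, "Polynomial-time learnability of logic programs with local variables from entailment," Theoretical Computer Science, vol.268, 2001.
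13. X. Li, "An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order," arXiv:2609.10196, 2026.
14. N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," Machine Learning, vol.2, pp.285–318, 1988.
15. G. D. Plotkin, "A note on inductive generalization," Machine Intelligence, vol.5, pp.153–163, 1970.
16. C. Reddy and P. Tadepalli, "Learning first-order acyclic Horn programs from entailment," Proc. Int. Conf. Machine Learning, 1998.
17. H. Sakamoto, K. Hirata and H. Arimura, "Learning elementary formal systems with queries," Theoretical Computer Science, vol.298, 2003.
18. E. Y. Shapiro, Algorithmic Program Debugging, MIT Press, 1983.
19. Y. Tao, Y. Li and G. Li, "Interactive graph search," Proc. ACM SIGMOD, 2019.
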